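# Finite-Dimensional Boundary Control of Semilinear Hyperbolic PDEs: Sufficient Conditions for Sup-Norm ISS and a Sharp Speed Condition for H₁-ISS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks when a one-dimensional semilinear hyperbolic system can be made globally input-to-state stable (ISS) by a boundary controller with finitely many states. The plant has constant nonzero speeds and a known, globally Lipschitz source term of arbitrary size. It is fully actuated and measured at one end. The controllers are Lipschitz, possibly time-varying ODEs with a constant linear feedthrough. First, for any number of speeds, a periodic controller is constructed that gives exponential ISS in the sup norm. This result assumes a rank condition on the reflection at the other end and a scale-uniform differentiability condition on the source, which holds, for instance, for differences of convex Lipschitz functions. The controller uses a large probing signal to remove the short waves that it cannot represent. Second, for given speeds, exponential H₁-ISS is achievable for every plant in the class if and only if all waves travelling toward the actuator have the same speed. In particular, some 3×3 plants with nonsmooth Lipschitz sources can be made exponentially ISS in the sup norm but not in H₁.

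**Keywords:** Boundary stabilization, coupled ODE-PDE systems, input-to-state stability, semilinear hyperbolic systems.

## 1. Introduction

Carvalho et al. (2026) give linear matrix inequalities under which an ODE controller makes a homogeneous linear hyperbolic system ISS in H₁, and deduce sup-norm bounds on the state. They name non-homogeneous semilinear systems as the next case to study. For such systems, even the existence of a finite-dimensional controller is in question.

The available global results are of two kinds. Hayat (2021) obtains L₂-ISS by static boundary feedback, under a bound on the size of the source. Some restriction is unavoidable, because constant gains fail for certain strongly coupled linear systems (Bastin and Coron, 2016, Section 5.6). Strecker and Aamo (2017) and Strecker et al. (2020), whose work is the closest to this paper, allow arbitrary Lipschitz sources. Their controllers, however, contain a PDE observer and a PDE predictor. Finite-dimensional approximation of PDE controllers has been analysed for linear plants by Auriol et al. (2019). Nonlinear plants present an additional difficulty. With three or more speeds, two short waves can generate a third (Joly et al., 1993), so the part of the state that a controller neglects need not leave the domain.

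Two results are proved here, for constant speeds and globally Lipschitz sources of any size.

- For any number of speeds, a periodic ODE controller achieves global exponential ISS in the sup norm, provided the source is differentiable uniformly across scales (**A2**) and the reflection satisfies a rank condition (**A3**). See Theorem 5.
- For given speeds, ODE controllers with constant linear feedthrough achieve exponential H₁-ISS for all plants exactly when one speed points toward the actuator. See Corollary 8.

Several tools come from earlier work. Exchanging the roles of time and space is a classical route to controllability (Li and Rao, 2003). Smoothing by transversal characteristics appears in Kmit (2011), and the distinction between two and three speeds in Rauch and Reed (1981). Alternating observation with actuation follows Coron (1994). The probing signal combines the return method (Coron, 1992) with dither (Zames and Shneydor, 1976). The counterexample uses successively finer ripples, in the spirit of Nash (1954).

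Section 2 states the problems, and Section 3 gives the ISS notions and basic estimates. Section 4 shows how short waves are removed, and Section 5 constructs the controller. Section 6 proves the obstruction in H₁. Sections 7 and 8 contain examples and concluding remarks.

### Notation

Vectors carry the maximum norm $|\cdot|$, and $\mathcal B_r$ is the ball of radius $r$ about the origin. For functions of $z\in[0,1]$, $\|\cdot\|$ is the sup norm and $\|\xi\|_{H_1}=\|\xi\|_{L_2}+\|\partial_z\xi\|_{L_2}$. The indicator of a set $S$ is $\mathbf 1_S$. The letter $C$ denotes constants that depend only on the plant and on the length of the time interval considered. Constants $C'$ may also depend on the accuracy $\varepsilon$ introduced in Section 4.

## 2. Problem Formulation

Consider the plant

$$
\begin{aligned}
\partial_t\xi+\Lambda\partial_z\xi&=f(z,\xi), && (1)\\
\xi^+(t,0)&=Q\xi^-(t,0)+B_0v(t), && (2)\\
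\xi^-(t,1)&=H\xi^+(t,1)+u(t)+B_1v(t), && (3)\\
y(t)=\xi^+(t,1)+D_vv(t),&\qquad \dot v=Mv+B_ww, && (4)
\end{aligned}
$$

where $z\in[0,1]$ and $\xi=(\xi^+,\xi^-)\in\mathbb R^{n_+}\times\mathbb R^{n_-}=\mathbb R^n$, with $n_\pm\ge1$. The matrix $\Lambda=\operatorname{diag}\{\Lambda^+,\Lambda^-\}$ is constant and diagonal, with $\Lambda^+>0$ and $\Lambda^-<0$. The matrix $M$ is Hurwitz and the disturbance $w$ is bounded.

Components with the same speed are grouped into blocks $\xi_j\in\mathbb R^{n_j}$, whose speeds $\lambda_j$ are distinct. Put $\sigma_j=1/\lambda_j$. After a change of time unit, $|\sigma_j|\le1$.

An *ODE controller* is a system

$$
u=k(t,\eta)+K_2y,\qquad \dot\eta=g(t,\eta,y),\qquad \eta\in\mathbb R^{n_\eta}, \tag{5}
$$

with $K_2$ constant, $k(t,0)=0$ and $g(t,0,0)=0$. The map $g$ is piecewise continuous in $t$ and globally Lipschitz in $(\eta,y)$, uniformly in $t$. The map $k$ satisfies

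$$
|k(t,\eta)-k(t',\eta')|\le L_c\big(|\eta-\eta'|+|t-t'||\eta|\big)
$$

for some $L_c$. The linear controllers of Carvalho et al. (2026) have this form.

The following assumption is in force throughout.

**A1.** $f(z,0)=0$ and, for some $L$,

$$
|f(z,x)-f(z,x')|\le L|x-x'|,\qquad |f(z,x)-f(z',x)|\le L|z-z'||x|.
$$

The remaining assumptions are used only where stated. Let $f^-$ be the last $n_-$ components of $f$, and define its relative linearization error at scale $r$ by

$$
e(z,x,r)=\frac1r\inf_A\sup_{|h|\le r}|f^-(z,x+h)-f^-(z,x)-Ah|.
$$

**A2.** $\displaystyle\lim_{\mu\to\infty}\ \sup_{r>0}\ \frac1{\operatorname{vol}\mathcal B_{\mu r}}\int_0^1\!\!\int_{\mathcal B_{\mu r}}e(z,x,r)\,dx\,dz=0.$

**A3.** For each positive speed, the corresponding rows of $Q$ are linearly independent.

**A4.** $\Lambda^+$ is a multiple of the identity.

**Remark 1.** On a fixed ball, the mean of $e$ tends to zero with $r$ by Rademacher's theorem. Assumption **A2** asks for this convergence to be uniform under dilations. Section 7 gives sufficient conditions. When the positive speeds are simple, **A3** says that $Q$ has no zero row.

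Solutions are continuous and satisfy (1) in integral form along characteristics. Initial states are *compatible*, meaning that (2) and (3) hold at $t=0$. The usual fixed-point argument gives a unique global closed-loop solution. It depends continuously on the data and on $K_2$, and it preserves H₁ regularity.

The problems are as follows.

- **P1.** Find an ODE controller that gives global ISS in the sup norm, without restricting $L$ or the number of speeds.
- **P2.** Determine the matrices $\Lambda$ for which every plant satisfying **A1** admits an ODE controller that gives H₁-ISS.

## 3. ISS Notions and Basic Estimates

**Definition 1.** Let $\|\cdot\|_X$ be the sup norm or the H₁ norm. The closed loop is *(exponentially) ISS in $X$* if there are $\alpha,\rho,\varrho>0$ such that

$$
\|\xi(t)\|_X+|\eta(t)|+|v(t)|\le\rho e^{-\alpha t}\big(\|\xi_0\|_X+|\eta_0|+|v_0|\big)+\varrho\|w\|_\infty \tag{6}
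$$

for all $t\ge0$, all compatible initial states of finite norm, and all bounded $w$.

For a solution of (1), define its *boundary inputs* by

$$
a(t)=\xi^-(t,1),\qquad b(t)=\xi^+(t,0)-Q\xi^-(t,0).
$$

A solution is *free* if $a=b=0$. For $z_0\in\{0,1\}$ and an interval $I$, let $\mathcal D(I)$ be the set of $(t,z)$ such that $[t-|z-z_0|,\,t+|z-z_0|]\subset I$.

**Lemma 1.** *Let $\xi,\xi'$ solve (1), and put $\Delta=\xi-\xi'$.*

*(a) On a bounded interval $[t_0,t_1]$,*

$$
\|\Delta(t)\|\le C\big(\|\Delta(t_0)\|+\sup|a-a'|+\sup|b-b'|\big).
$$

*(b) Continuous data on $I\times\{z_0\}$ determine a unique solution on $\mathcal D(I)$, called the lateral solution. For $p\in\{1,\infty\}$ and each $z$, the $L_p$ norm of $\Delta(\cdot,z)$ on the corresponding section of $\mathcal D(I)$ is at most $C\|\Delta(\cdot,z_0)\|_{L_p(I)}$.*

*(c) If $a,b$ are Lipschitz, then on $[t_0,t_1]$,*

$$
\|\xi(t)\|_{H_1}\le C\big(\|\xi(t_0)\|_{H_1}+\sup(|a|+|\dot a|+|b|+|\dot b|)\big).
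$$

These facts are standard. Parts (a) and (b) follow from Picard iteration and Gronwall's inequality, in $t$ and in $z$ respectively. Part (c) is the energy estimate for $\xi$ and $\partial_t\xi$.

**Lemma 2.** *Let $\gamma\subset\mathcal D(I)$ be a segment of a $j$-characteristic. For $i\ne j$,*

$$
\int_\gamma|\Delta_i|\,dz\le C\|\Delta(\cdot,z_0)\|_{L_1(I)}. \tag{7}
$$

*For solutions defined on $[t-3,t+1]$,*

$$
\|\Delta(t)\|\le C\|\Delta(\cdot,z_0)\|_{L_1(t-3,t+1)}+C\sup_{[t-2,t]}\big(|a-a'|+|b-b'|\big). \tag{8}
$$

*Proof:* From each point of $\gamma$, follow the $i$-characteristic to its foot on $z=z_0$. The value of $|\Delta_i|$ at the point is at most its value at the foot plus $C\int|\Delta|\,dz$ along that characteristic. As the point moves along $\gamma$, the foot moves at the nonzero rate $\sigma_j-\sigma_i$. Integration over $\gamma$ therefore gives the bound

$$
C\|\Delta(\cdot,z_0)\|_{L_1(I)}+C\iint_{\mathcal D(I)}|\Delta|.
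$$

Lemma 1(b) now gives (7).

By (7) and Gronwall's inequality, any two points $P,P'\in\gamma$ satisfy

$$
|\Delta_j(P)|\le C|\Delta_j(P')|+C\|\Delta(\cdot,z_0)\|_{L_1(I)}.
$$

To obtain (8), trace the negative blocks at times in $[t-1,t]$ back to $z=1$. Then trace the positive blocks at time $t$ back to $z=0$. $\square$

## 4. Regularity Analysis

A controller can work with finitely many samples only if the state varies little between them. Under **A4**, this happens without any control action.

**Lemma 3.** *Assume **A1** and **A4**. Let $\xi$ be a solution on $[t_0,t_1]$, with $t_1>t_0+3$ and Lipschitz boundary inputs. Then $\xi$ is $CS$-Lipschitz on $[t_0+3,t_1]\times[0,1]$, where*

$$
S=\sup_{[t_0,t_1]}\big(\|\xi\|+|\dot a|+|\dot b|\big).
$$

*Proof:* Each block is $CS$-Lipschitz along its own characteristics. Write $\Lambda^+=\sigma^{-1}I$. For small $h>0$, consider

$$
\Delta(t,z)=\xi(t,z)-\xi(t-\sigma h,z-h),\qquad h\le z\le1,\quad t_0+2-z\le t\le t_1.
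$$

The shift follows the positive characteristics, so $|\Delta^+|\le CSh$. Tracing the shifted point back to $z=1$ gives $|\Delta^-(t,1)|\le CSh$.

Along a negative characteristic, the derivative of the corresponding block of $\Delta$ is bounded by $C|\Delta^-|+CSh$. Gronwall's inequality in $z$ gives $|\Delta^-|\le CSh$. Each negative block is thus $CS$-Lipschitz in two transversal directions, and hence on $[t_0+2,t_1]\times[0,1]$.

For $t\ge t_0+3$, the value $\xi^+(t,z)$ is obtained by solving an ODE along a characteristic from $z=0$. Its initial value $Q\xi^-+b$ and its input $\xi^-$ are $CS$-Lipschitz in $t$. So $\xi^+$ is $CS$-Lipschitz as well. $\square$

Without **A4**, we force the plant along a large trajectory that starts and ends at zero. The unknown state is then a small perturbation. Its dynamics are almost linear, so its short waves leave the domain.

**Theorem 4.** *Assume **A1**, and assume either **A2** and **A3**, or **A4**. For every $\varepsilon\in(0,1/4)$, there are $h_0>0$ and a function $p:\mathbb R_+\times\mathbb R\to\mathbb R^{n_-}$ with the following properties. The function $p(R,t)$ vanishes when $R=0$ or $t\notin(0,10)$, and*

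$$
|p(R,t)-p(R',t')|\le C'\big(|R-R'|+R|t-t'|\big). \tag{9}
$$

*Every solution on $[0,\infty)$ with $a=p(R,\cdot)$, $b=0$ and $\|\xi(0)\|\le R$ satisfies*

$$
\|\xi(10)\|\le CR,\qquad \|\xi(10+h)-\xi(10)\|\le C\varepsilon R\quad(0\le h\le h_0). \tag{10}
$$

*Here $C$ does not depend on $\varepsilon$. Under **A4**, one can take $p=0$.*

*Proof:* Under **A4**, apply Lemmas 1(a) and 3. Assume now **A2** and **A3**.

*(i) The probing trajectory.* We shall choose a Lipschitz function $\beta:\mathbb R\to\mathbb R^n$, supported in $[1,9]$, with $\beta^+=Q\beta^-$. Let $\xi^*$ be the lateral solution with $\xi^*(\cdot,0)=R\beta$, and put

$$
p(R,t)=(\xi^*)^-(t,1).
$$

By Lemma 1(b), $\xi^*$ vanishes for $t\notin(0,10)$ and (9) holds.

The case $R=0$ is trivial. For $R>0$, divide all solutions by $R$. This replaces $f$ with $f_R(z,x)=f(z,Rx)/R$, which satisfies **A1** with the same $L$. The solutions $\xi$ and $\xi^*$ have the same boundary inputs. Hence $\psi=\xi-\xi^*$ satisfies $|\psi|\le C_1$ on $[0,10]\times[0,1]$, with $C_1$ independent of $\beta$ and $R$. This proves the first bound in (10).

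Let $A_R(z,x)$ be the matrix of difference quotients of $f_R^-(z,\cdot)$ at $x$, with step $C_1$ in each coordinate. Define

$$
E_R(z,x)=\sup_{|h|\le C_1}|f_R^-(z,x+h)-f_R^-(z,x)-A_R(z,x)h|.
$$

Both $A_R$ and $E_R$ are bounded by $C$ and are $C$-Lipschitz in $x$. Comparing $A_R$ column by column with a best linear approximation gives

$$
E_R(z,x)\le C\,e(z,Rx,C_1R). \tag{11}
$$

Put $\Pi=[2,8]\times[0,1]$. The next two steps find one $\beta$ such that

$$
\mathcal I_R:=\iint_\Pi E_R(z,\xi^*(t,z))\,dt\,dz\le C\varepsilon\qquad\text{for all }R>0. \tag{12}
$$

*(ii) A random choice.* Divide $[1,9]$ into cells $[t_l,t_l+\delta]$. Fix a Lipschitz function $\chi:[0,1]\to[0,1]$ that vanishes at the endpoints and equals one on $[\varepsilon,1-\varepsilon]$. For $\mu\ge1$, set on the $l$-th cell

$$
\beta^-(t)=\mu\,\chi\big((t-t_l)/\delta\big)\,c_l,
$$

where the $c_l$ are independent and uniform on $[-1,1]^{n_-}$.

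Consider $(t,z)\in\Pi$ whose feet $t-\sigma_jz$ lie in distinct cells, at points where $\chi=1$. The other points of $\Pi$ form a set of measure at most $C(\varepsilon+\delta)$.

Let $\xi^0$ be the lateral solution obtained by setting $c_l=0$ in the cells containing these feet. Along the $j$-characteristic through $(t,z)$, consider the ODE for the $j$-th block, with all other blocks replaced by those of $\xi^0$. Let $\Phi_j$ be its flow from height $0$ to height $z$. Both $\Phi_j$ and its inverse are $C$-Lipschitz.

The data of $\xi^*$ and $\xi^0$ differ by at most $C\mu\delta$ in $L_1$. By (7) and Gronwall's inequality,

$$
\big|\xi_j^*(t,z)-\Phi_j\big(\beta_j(t-\sigma_jz)\big)\big|\le C\mu\delta.
$$

Condition on the variables $c_l$ of all other cells. This fixes the maps $\Phi_j$. The vectors $\beta_j(t-\sigma_jz)$ are independent. By **A3**, each is a surjective linear image of a uniform vector, so its density is at most $C\mu^{-n_j}$. The joint law of their images under the $\Phi_j$ therefore has density at most $C\mu^{-n}$ and is supported in $\mathcal B_{C\mu}$. Consequently,

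$$
\mathbb E\,\mathcal I_R\le C\mu^{-n}\int_0^1\!\!\int_{\mathcal B_{C\mu}}E_R\,dx\,dz+C\varepsilon+C\mu\delta.
$$

By (11) and **A2**, we can fix $\mu$ so that the first term is at most $\varepsilon$ for every $R$.

*(iii) One choice for all scales.* Changing one $c_l$ changes $\mathcal I_R$ by at most $C\mu\delta$, by Lemma 1(b) in $L_1$. By the Efron–Stein (1981) inequality, a function of $m$ independent variables that changes by at most $c$ when one variable changes has variance at most $mc^2$. Thus

$$
\operatorname{Var}\mathcal I_R\le C\mu^2\delta.
$$

The family $\{f_R\}$ is precompact in the uniform norm on $[0,1]\times\mathcal B_{C\mu}$, by the Arzelà–Ascoli theorem. Choose a finite $\varepsilon$-net in this family. It does not depend on $\delta$. For small $\delta$, Chebyshev's inequality gives a realization of $\beta$ with $\mathcal I_R\le C\varepsilon$ at every member of the net.

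Changing the source uniformly by at most $\varepsilon$ changes $\xi^*$, $E_R$ and $\mathcal I_R$ by at most $C\varepsilon$. This proves (12). Fix this $\beta$.

*(iv) Removal of short waves.* The functions $\xi^*$ and $A(t,z)=A_R(z,\xi^*(t,z))$ are $C'$-Lipschitz, uniformly in $R$. Moreover,

$$
\partial_t\psi^-+\Lambda^-\partial_z\psi^-=A\psi+\mathfrak r,\qquad \psi^-(t,1)=0,\qquad \|\mathfrak r\|_{L_1(\Pi)}\le C\varepsilon.
$$

For each negative block $j$, variation of constants along its characteristics gives

$$
\psi_j(t,0)=\sum_{i\ne j}\int_0^1G_{ji}(t,z)\,\psi_i(t+\sigma_jz,z)\,dz+\tilde{\mathfrak r}_j(t),\qquad 3\le t\le8. \tag{13}
$$

The kernels $G_{ji}$ are bounded and $C'$-Lipschitz. Since $|A|\le C$, we also have $\|\tilde{\mathfrak r}_j\|_{L_1(3,8)}\le C\varepsilon$.

For $z'=z+h/(\sigma_i-\sigma_j)$, the points $(t+\sigma_jz,z)$ and $(t+h+\sigma_jz',z')$ lie on one $i$-characteristic. Along it, $\psi_i$ is $C$-Lipschitz. The change of variable $z\mapsto z'$ therefore shows that each integral in (13) is $C'$-Lipschitz in $t$. Using $\psi^+(\cdot,0)=Q\psi^-(\cdot,0)$, we obtain

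$$
\|\xi(\cdot+h,0)-\xi(\cdot,0)\|_{L_1(3,7)}\le C\varepsilon+C'h,\qquad 0\le h\le1.
$$

Apply (8) at $t=6$ to $\xi$ and its time translate, and then Lemma 1(a) on $[6,10]$. This gives $\|\xi(10+h)-\xi(10)\|\le C\varepsilon+C'h$. Choosing $h_0$ small completes the proof. $\square$

## 5. Boundary Control Design

In each period, the controller estimates the size of the state, applies the probe, samples the output, and applies an approximate null control. We use the extension theorem of McShane (1934): a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. In the maximum norm, it applies to vector functions componentwise.

**Theorem 5.** *Assume **A1**, and assume either **A2** and **A3**, or **A4**. For every $\alpha>0$, there are a time-periodic ODE controller with $K_2=-H$ and a constant $\rho$ such that*

$$
\|\xi(t)\|+|\eta(t)|\le\rho e^{-\alpha t}\big(\|\xi_0\|+|\eta_0|\big)+\rho\sup_{0\le s\le t}e^{-\alpha(t-s)}|v(s)|. \tag{14}
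$$

*In particular, the closed loop is ISS in the sup norm. Under **A4**, the controller can be chosen so that it is also ISS in H₁.*

*Proof:* With $K_2=-H$, the boundary inputs are

$$
a=k(t,\eta)+(B_1-HD_v)v,\qquad b=B_0v.
$$

Take $p$ and $h_0$ from Theorem 4, for an $\varepsilon$ to be fixed below.

*(i) Size of the state.* By (8) with $z_0=1$ and Lemma 1(a), there is $C_0$ such that every free solution on $[1,5]$ satisfies

$$
\|\xi(5)\|\le C_0\int_1^5|\xi^+(t,1)|\,dt. \tag{15}
$$

*(ii) A null control determined by the output.* Let $\bar\xi$ be free on $[15,\infty)$, and let $\bar y$ be the restriction of $\bar\xi^+(\cdot,1)$ to $[15,17)$. Let $\zeta(t)$ equal one for $t\le19$, equal zero for $t\ge20$, and be affine in between.

The lateral solution with data $\zeta(t)\bar\xi(t,0)$, $t\ge16$, has $b=0$. It agrees with $\bar\xi$ for $17\le t\le18$ and vanishes for $t\ge21$. Its input $a^*$ on $[18,21]$ therefore steers $\bar\xi(18)$ to zero, and $a^*(18)=a^*(21)=0$.

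By Lemma 1(b), $\bar\xi(16)$ is a $C$-Lipschitz function of $\bar y$ in the sup norms. By parts (a) and (b), so is $a^*$.

Fix an integer $m$ with $3/m\le\min\{h_0,\varepsilon\}$, and put $t_i=18+3i/m$. For $0<i<m$, extend the map $\bar y\mapsto a^*(t_i)$ to a $C$-Lipschitz map $U_i$ on all bounded functions on $[15,17)$. Then $U_i(0)=0$.

*(iii) The controller.* Divide $[15,17)$ into equal intervals $S_1,\dots,S_m$. The controller state is

$$
\eta=(R,\hat y_1,\dots,\hat y_m,\hat u_1,\dots,\hat u_{m-1}).
$$

Let $\hat y$ be the step function equal to $\hat y_i$ on $S_i$. Let $\vartheta_i$ be the piecewise linear hat function at the node $t_i$. On $[0,21)$, define

$$
\begin{aligned}
\dot R&=-m\mathbf 1_{[0,1)}(t)\,R+C_0\mathbf 1_{[1,5)}(t)\,|y|,\\
\dot{\hat y}_i&=m^2\mathbf 1_{S_i}(t)\,(y-\hat y_i),\\
\dot{\hat u}_i&=m\mathbf 1_{[17,18)}(t)\,\big(U_i(\hat y)-\hat u_i\big),\\
k(t,\eta)&=p(|R|,t-5)+\sum_i\vartheta_i(t)\hat u_i.
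\end{aligned} \tag{16}
$$

Extend these laws with period $21$. By (9), this is an ODE controller.

*(iv) Contraction over one period.* Put $X_0=\|\xi(0)\|$, $E_0=|\eta(0)|$ and $D=\sup_{[0,21]}|v|$. Write $\mathcal E$ for any bound of the form

$$
C\varepsilon X_0+C'e^{-m}(X_0+E_0)+C'D,
$$

with $C'$ independent of $m$.

Let $\bar\xi$ start from $\xi(0,z)-(b(0),za(0))$, which is compatible with zero boundary inputs. Give it the inputs

$$
\bar b=0,\qquad \bar a(t)=p(\bar R,t-5),\qquad \bar R=C_0\int_1^5|\bar\xi^+(t,1)|\,dt.
$$

Then $\|\bar\xi(5)\|\le\bar R\le C(X_0+D)$, by (15) and Lemma 1(a). Also $|R(5)-\bar R|\le e^{-m}E_0+CD$. Hence (9) gives $\|\xi(t)-\bar\xi(t)\|\le\mathcal E$ on $[0,18]$.

The solution $\bar\xi$ is free for $t\ge15$. Theorem 4 and Lemma 1(a) give

$$
\|\bar\xi(t)\|\le C\bar R,\qquad \|\bar\xi(t+h)-\bar\xi(t)\|\le C\varepsilon\bar R
$$

for $15\le t\le23$ and $0\le h\le3/m$. Apply Lemma 1(b) to the lateral solution of step (ii) and to its time translate. This shows that $a^*$ satisfies the same two bounds.

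At time $17$, each $\hat y_i$ is a convex combination of its initial value, with weight $e^{-2m}$, and of the values of $y$ on $S_i$. We obtain in turn

$$
\sup|\hat y-\bar y|\le\mathcal E,\qquad |\hat u_i(18)-a^*(t_i)|\le\mathcal E,\qquad \sup_{[18,21]}|a-a^*|\le\mathcal E.
$$

Since $a^*$ steers $\bar\xi(18)$ to zero, it follows that

$$
\|\xi(21)\|\le\mathcal E,\qquad |\eta(21)|\le CX_0+\mathcal E.
$$

Increase $m$ until $C'e^{-m}\le\varepsilon^2$. Then $V=\|\xi\|+\varepsilon|\eta|$ satisfies

$$
V(21)\le C\varepsilon V(0)+C'D.
$$

The constant $C$ is independent of $\varepsilon$, so we may fix $\varepsilon$ with $C\varepsilon\le e^{-21\alpha}/2$. Within the period, $V(t)$ is bounded by a constant times $V(0)+D$. Iteration proves (14). Since $M$ is Hurwitz, (6) follows in the sup norm, possibly with a smaller rate.

*(v) The H₁ estimate.* Under **A4**, take $p=0$. Each $\hat u_i$ is constant while $\vartheta_i\ne0$. Thus $|\dot a|+|\dot b|$ is bounded by a constant times $|\eta|+|v|+|w|$. Apply Lemma 1(c) for $t\le4$, and Lemma 3 on $[t-4,t]$ for $t>4$. Together with the sup-norm estimate, these give (6) in H₁. $\square$

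## 6. Necessity of the Speed Condition for H₁-ISS

Suppose that **A4** fails. Select three scalar components, relabelled $\xi_1,\xi_2,\xi_3$, with $\sigma_3<0<\sigma_1<\sigma_2$. For $J\in\mathbb R^2$, consider

$$
\begin{gathered}
\partial_t\xi_j+\lambda_j\partial_z\xi_j=0\quad(j=1,2),\qquad
\partial_t\xi_3+\lambda_3\partial_z\xi_3=|\lambda_3|\,\varphi(z,\xi_1,\xi_2),\\
\xi_1(t,0)=\xi_2(t,0)=\xi_3(t,0),\qquad
\xi_3(t,1)=J_1\xi_1(t,1)+J_2\xi_2(t,1)+q(t).
\end{gathered} \tag{17}
$$

The next lemma shows that a source with a fixed Lipschitz constant can sustain large slopes for any prescribed time.

**Lemma 6.** *There are $L_0,c_0>0$ and a locally bounded function $J\mapsto C_J$, all depending only on the speeds, with the following property. For all $J\in\mathbb R^2$, $T,N\ge1$ and $\delta\in(0,1)$, there exist an $L_0$-Lipschitz function $\varphi$, an affine function $q$ with coefficients bounded by $C_J$, and a Lipschitz solution of (17) on $[0,T]$ such that*

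$$
1<\xi_1,\xi_2<T+9,\qquad \|\xi(0)\|_{H_1}\le C_JN,\qquad \|\partial_z\xi_1(T)\|_{L_2}>c_0N, \tag{18}
$$

$$
\operatorname{supp}\varphi\subset\big\{1\le\xi_1\le T+9,\ \ |\xi_1-\xi_2-(\sigma_2-\sigma_1)z|\le5\delta\big\}. \tag{19}
$$

*Proof:* We construct the trace $X(s)=\xi_3(s,0)$ first, and then a source that produces it. Put

$$
s_0=|\sigma_3|,\qquad \tau_j=s_0+\sigma_j,\qquad \ell=\sigma_1/4.
$$

Decreasing $\delta$, assume $\delta\le\ell/4$. Consider the intervals $I_l=s_0+[l\ell,(l+1)\ell]$, $l\in\mathbb Z$, that meet $[-2,T+1]$. Let $T'\le T+2$ be the right endpoint of the last one.

*(i) Form of the trace.* Set

$$
X(s)=s+5+Y(s),\qquad Y(s)=J_1Y(s-\tau_1)+J_2Y(s-\tau_2)+Z(s), \tag{20}
$$

with $Y=Z=0$ before the first interval. The function $Z$ is defined successively on the $I_l$.

In each $I_l$, we choose finitely many disjoint closed intervals $I$ that cover at least $15/16$ of its length. For $l<0$, take $I=I_l$. For $l\ge0$, the choice is made in step (ii). On each chosen interval put

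$$
Z(s)=\frac{C_*N}{\omega_I}\sin\big(\omega_I(s-\min I)\big),\qquad \omega_I|I|\in\pi\mathbb N, \tag{21}
$$

and put $Z=0$ elsewhere. Every requirement on $\omega_I$ will be a lower bound. First, take the frequencies large enough that $|Y|,|Z|\le\delta$ up to time $T'$.

Call $s$ *steep* if $X$ is $C^1$ near $s$ and $|X'(s)|>N$. Choose the absolute constant $C_*$ so that, for every real $c$, the inequality $|c+C_*\cos\theta|\le1$ holds on less than $1/20$ of a period. On $I_l$, the piecewise continuous function $X'-Z'$ is already determined, because $\ell<\tau_1$. For large $\omega_I$, at most $1/16$ of $I$ is therefore not steep. Hence

$$
\text{at least }7/8\text{ of each }I_l\text{ is steep.} \tag{22}
$$

*(ii) Points identified by the state.* Write

$$
s_j=s-\tau_jz\quad(j=1,2),\qquad P(s,z)=\big(z,X(s_1),X(s_2)\big).
$$

Let $l\ge0$, and suppose that $X$ is defined up to $\min I_l$. For $s\in I_l$ and $z\in(1/2,1)$, we have $s_j+\ell\le\min I_l$.

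Let $\mathcal O_l$ consist of the points of $(\operatorname{int}I_l)\times(1/2,1)$ for which $s_1,s_2$ are steep and no $h$ with $0<|h|\le\ell$ satisfies

$$
X(s_1+h)=X(s_1),\qquad X(s_2+h)=X(s_2). \tag{23}
$$

This set is open, by compactness and because $X$ is injective near a steep point.

On each of finitely many pieces, $X$ is $s+5$ plus a finite sum of sinusoids with nonzero frequencies. Its level sets are therefore finite. For $h\ne0$, the function $X(\cdot+h)-X$ is piecewise equal to $h$ plus such a sum, so it has finitely many zeros on the range considered. Thus, for each $s_1$, condition (23) excludes only finitely many $s_2$. The linear map $(s,z)\mapsto(s_1,s_2)$ is invertible, so (23) excludes a null set.

As $z$ runs through $(1/2,1)$, the point $s_j$ covers an interval of length $\tau_j/2\ge2\ell$. This interval meets at most $\tau_j/\ell$ of the earlier intervals. By (22), $s_j$ fails to be steep on a set of $z$ of measure at most $1/8$. For almost every $s\in I_l$, the section of $\mathcal O_l$ therefore has measure at least $1/4$.

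Since $\mathcal O_l$ is open, we can choose the intervals $I$ of step (i), together with Lipschitz functions $\theta_I$, so that

$$
0\le\theta_I\le5,\qquad \int_0^1\theta_I\,dz=1,\qquad
\mathcal K_l:=\bigcup_I\big(I\times\operatorname{supp}\theta_I\big)\subset\mathcal O_l.
$$

There is $r_l>0$, independent of all later choices, with the following property. For $(s,z)\in\mathcal K_l$ and $(s',z')\in[0,T']\times[0,1]$, write $P=P(s,z)$ and $P'=P(s',z')$. Then

$$
|P-P'|<r_l\quad\Longrightarrow\quad |s_j-s_j'|\le|P-P'|/N,\quad j=1,2. \tag{24}
$$

Indeed, $|Y|\le\ell/4$. For $r_l\le\ell/2$, the hypothesis therefore forces $|s_j-s_j'|\le\ell$, so only the known part of $X$ is involved. If no $r_l$ worked, compactness would give convergent sequences of violating pairs with $|P-P'|\to0$. In the limit, $z=z'$ and (23) holds with $h=s'-s$. Hence $h=0$. Both $s_j$ and $s_j'$ then converge to one steep point, near which the conclusion of (24) holds. This is a contradiction.

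Now choose the frequencies on $I_l$ so large that, in addition,

$$
10|Z|\le r_l,\qquad |Z|\operatorname{Lip}(\theta_I)\le1\quad\text{on each }I.
$$

This completes the inductive construction of $X$.

*(iii) The source.* Define $F(s,z)=Z(s)\theta_I(z)$ when $s\in I\subset I_l$ and $l\ge0$, and put $F=0$ otherwise. Then $F$ is $5C_*N$-Lipschitz in $s$ and $1$-Lipschitz in $z$. We claim that

$$
|F(s,z)-F(s',z')|\le L_0|P-P'|\qquad\text{on }[0,T']\times[0,1], \tag{25}
$$

with $L_0\ge5$ depending only on the speeds.

We may assume $|F(s,z)|\ge|F(s',z')|$ and $F(s,z)\ne0$. Then $(s,z)\in\mathcal K_l$ for some $l$. If $|P-P'|\ge r_l$, the left side of (25) is at most $10|Z(s)|\le r_l$. Otherwise, (24) and the identity

$$
s=\frac{\tau_2s_1-\tau_1s_2}{\tau_2-\tau_1}
$$

give $N|s-s'|\le\frac{\tau_1+\tau_2}{\tau_2-\tau_1}|P-P'|$. This proves (25).

Thus $F=\varphi\circ P$ for an $L_0$-Lipschitz function $\varphi$ on $\Sigma=P([0,T']\times[0,1])$. Extend $\varphi$ by McShane's theorem and clip its values to the interval with endpoints $\pm\max\{0,\,5\delta-L_0\operatorname{dist}(\cdot,\Sigma)\}$. This preserves both its Lipschitz constant and its values on $\Sigma$. Its support is now within distance $\delta$ of $\Sigma$, which gives (19).

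*(iv) The solution.* Put

$$
\xi_j(t,z)=X(t-\sigma_jz)\quad(j=1,2),\qquad
\xi_3(t,z)=X(s)-\int_0^zF(s,z')\,dz',\quad s=t+s_0z.
$$

The differential equations and the conditions at $z=0$ hold by construction. At $z=1$, we have $\xi_3=X(s)-Z(s)$. By (20), the remaining boundary condition holds with an affine $q$ whose coefficients are bounded by $C_J$.

At $t=0$, the integral term vanishes and only values of $X$ up to $s_0$ occur. These involve a bounded number of steps of (20), so $\|\xi(0)\|_{H_1}\le C_JN$. Also $2\le X\le T+8$ on $[-2,T']$. Finally, $[T-\sigma_1,T]$ contains a whole interval $I_l$, so (22) gives the last bound in (18). $\square$

**Theorem 7.** *For every $\Lambda$ that violates **A4**, there is a plant satisfying **A1** that no ODE controller makes ISS in H₁. This remains true if (6) is required only for $\|w\|_\infty\le1$.*

*Proof:* We combine countably many sources from Lemma 6 at different amplitudes.

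*(i) The plant.* In Lemma 6, keep $\varphi$ and the initial state fixed, perturb $J$, and add a constant to $q$ to restore compatibility. The solution varies continuously in the sup norm. The H₁ seminorm is lower semicontinuous under uniform convergence. Hence the conclusions persist on a neighbourhood of $J$, after replacing $C_J$ with a larger locally bounded function. We take these neighbourhoods of radius at most one.

For each pair of positive integers $(T,N)$, take $\delta=1/(T+N)$ and cover $\{|J|\le N\}$ by finitely many such neighbourhoods. Enumerate all the resulting sources as $\varphi_\kappa$, with parameters $T_\kappa$ and $\delta_\kappa$. Then $\delta_\kappa\to0$.

Choose amplitudes $\epsilon_\kappa>0$ with $\epsilon_{\kappa+1}(T_{\kappa+1}+9)\le\epsilon_\kappa/2$, and define

$$
f_3(z,\xi)=|\lambda_3|\sum_\kappa\epsilon_\kappa\,\varphi_\kappa\big(z,\xi_1/\epsilon_\kappa,\xi_2/\epsilon_\kappa\big). \tag{26}
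$$

Set all other components of $f$ to zero. The summands are supported in the disjoint slabs $\epsilon_\kappa\le\xi_1\le\epsilon_\kappa(T_\kappa+9)$. Each is $L_0$-Lipschitz in $\xi$. On its slab, its Lipschitz constant in $z$ is at most $L_0\epsilon_\kappa\le L_0|\xi|$. Thus **A1** holds.

Let $Q$ copy $\xi_3$ into $\xi_1$ and $\xi_2$, with all other entries zero. Take $H=0$, $B_0=0$ and $D_v=0$. Let $v$ be scalar, with $\dot v=-v+w$, and let it enter only the boundary condition of $\xi_3$, with coefficient one.

*(ii) Failure of ISS.* Suppose that an ODE controller gives (6) in H₁. Let $J$ consist of the entries of $K_2$ from $y_1,y_2$ to the input of $\xi_3$. Let $k_3$ be the corresponding component of $k$.

For integers $T$ and $N\ge|J|$, select a source associated with $(T,N)$ whose neighbourhood contains $J$. Multiply the associated solution of (17) by its amplitude $\epsilon=\epsilon_\kappa$. The result solves the plant equations with source (26), because it stays in the corresponding slab. Any other positive components are zero. Any other negative components are given compatible constant initial values. They influence neither these three components nor $y$.

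The output satisfies $|y|\le\epsilon(T+9)$. Solve the controller ODE with this output and $\eta(0)=0$. On $[0,T]$, define

$$
v(t)=\epsilon q(t)-k_3(t,\eta(t)),\qquad w=\dot v+v,
$$

and set $w=0$ afterwards. We have constructed a closed-loop solution.

The Lipschitz bounds on $g$ and $k$ show that $|v(0)|$, $\|w\|_\infty$ and the additional initial values are at most $C_T\epsilon$. The constant $C_T$ depends on $T$ and the controller, but not on $N$. Since $\epsilon\to0$ as $N\to\infty$, eventually $\|w\|_\infty\le1$.

Divide (6) at time $T$ by $\epsilon N$, use (18), and let $N\to\infty$. This gives

$$
c_0\le\rho\,C_Je^{-\alpha T}.
$$

The inequality is false for large $T$. $\square$

Theorems 5 and 7 together solve **P2**.

**Corollary 8.** *Fix $\Lambda$. Every plant (1)–(4) with this $\Lambda$ and a source satisfying **A1** can be made exponentially ISS in H₁ by an ODE controller if and only if $\Lambda^+$ is a multiple of the identity.*

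## 7. Illustrative Examples

### 7.1 Saturations, dead zones and sigmoids

Let $G:\mathbb R^n\to\mathbb R$ be convex and Lipschitz. Subtracting a supporting affine function at $x$ leaves a nonnegative convex function. Its maximum on $x+\mathcal B_r$ is at most $2^n$ times its mean on $x+\mathcal B_{2r}$. The linearization error of $G$ therefore satisfies

$$
r\,e(x,r)\le2^n(G*\mathfrak m_r-G)(x),
$$

where $\mathfrak m_r$ is the uniform probability density on $\mathcal B_{2r}$.

Integrate against a smooth nonnegative cutoff of $\mathcal B_{\mu r}$, and move the symmetric convolution onto the cutoff. The convolution changes the cutoff by $O(\mu^{-2})$, while $|G-G(0)|=O(\mu r)$ on the region involved. The mean of $e$ over $\mathcal B_{\mu r}$ is thus $O(1/\mu)$, uniformly in $r$.

It follows that **A1** and **A2** hold for

$$
f(z,\xi)=A(z)\xi+\sum_{l=1}^{l_0}c_l(z)\,G_l(\xi),
$$

where $A$ and the $c_l$ are Lipschitz, and the $G_l$ are convex, Lipschitz and zero at the origin. This class contains every term $\phi(\pi^\top\xi)$ with $\phi(0)=0$ and $\phi'$ of bounded variation. Examples are saturations, dead zones, absolute values and $\tanh$. Under **A3**, Theorem 5 applies for all speeds and coupling strengths.

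### 7.2 A strongly coupled 2×2 system

Take $\Lambda=\operatorname{diag}\{1,-1\}$, $Q=1$ and $f=-c\,(\sin\xi^-,\sin\xi^+)$. For $c>\pi$, no constant boundary gain exponentially stabilizes the linearization (Bastin and Coron, 2016, Section 5.6). Since **A4** holds, Theorem 5 gives global H₁-ISS for every $c$.

### 7.3 Sup-norm ISS without H₁-ISS

The plant of Theorem 7 with $n=3$ has $Q=(1,1)^\top$, so **A3** holds. It also satisfies **A2**, as we now check.

By (19), the support of $f(z,\cdot)$ occupies a fraction of $\mathcal B_R$ that is at most

$$
\Theta(R)=\frac CR\sum_{\epsilon_\kappa\le R}\delta_\kappa\epsilon_\kappa.
$$

This tends to zero both as $R\to0$ and as $R\to\infty$. Let $d(x)$ be the fraction of $x+\mathcal B_{2r}$ occupied by the support. The Lipschitz bound gives $e(z,x,r)\le C\,d(x)^{1/3}$. By Fubini's theorem and Jensen's inequality, the mean of $e$ over $\mathcal B_{\mu r}$ is at most $C\,\Theta(3\mu r)^{1/3}$ for $\mu\ge1$.

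This bound is small when $\mu r$ lies outside a sufficiently large compact subset of $(0,\infty)$. On that compact subset, $r\to0$ uniformly as $\mu\to\infty$, and Rademacher's theorem applies. Hence **A2** holds.

This plant can therefore be made ISS in the sup norm by an ODE controller, although no ODE controller makes it ISS in H₁.

## 8. Concluding Remarks

Under **A1**–**A3**, neither the size of the source nor the number of speeds prevents global sup-norm ISS by a finite-dimensional boundary controller. For exponential H₁-ISS over the whole class **A1**, the exact condition is that a single speed points toward the actuator.

The controller is nonlinear and periodic, uses the plant model, and has an order that is not estimated here. The impossibility result uses a source that is not differentiable everywhere, and it concerns controllers with constant linear feedthrough. Time-invariant designs, bounds on the order, and the H₁ problem for smooth sources with several positive speeds are left open.
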